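\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Tolerant Hamiltonian Certification in Every Schatten Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
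Hamiltonian certification asks whether an unknown $n$-qubit Hamiltonian, accessed through its time evolution, is within $\eps_1$ of a known target or at least $\eps_2$ away from it. With time reversal, Gao, Ji, Wang, Yu and Zhao showed that the optimal evolution time in the normalized Frobenius norm is $\Theta(1/\gamma)$, where $\gamma=\eps_2-\eps_1$. For the other Schatten norms, the known tight bounds concern $\eps_1=0$.

We determine the optimal time for every normalized Schatten $p$-norm, in every dimension $d=2^n$ and for all thresholds, up to factors depending only on $p$. It is $\Theta(1/\gamma)$ for $1<p\le2$. In the trace norm, Heisenberg scaling fails by exactly a factor $\log\log\min\{d,\eps_2/\gamma\}$. For $2<p<\infty$ the factor is $(1+d\gamma/\eps_2)^{1/2-1/p}$, which disappears as the gap closes, and for $p=\infty$ it is $\sqrt d$. We also find the exact dependence on a bound on the operator norm.

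In the Frobenius norm itself, we attain the optimal time with $2\log(\eps_2/\gamma)+O(1)$ ancillary qubits in place of $n+2$, and with none on large systems of bounded norm.
\end{abstract}

\section{Introduction}

A quantum simulator is built to realize a prescribed Hamiltonian $H_0$, and its output is useful only if the Hamiltonian $H$ that it really implements is close to $H_0$. Learning $H$ would settle this, but it yields far more information than is needed. Gao, Ji, Wang, Yu and Zhao~\cite{GJW} formalized the decision problem directly, under the name \emph{Hamiltonian certification}. Their main theorem says that, with forward and backward evolution and $n+2$ ancillas, distance at most $\eps_1$ can be told from distance at least $\eps_2$ in total evolution time $\Theta((\eps_2-\eps_1)^{-1})$. The distance is the normalized Frobenius norm.

That theorem is \emph{tolerant}: it accepts a device with a small nonzero error, which every real device has. The results for other Schatten norms are not. The tight bounds of~\cite{GJW} for $1\le p<2$, and those of Allen, Caro, Chen, Gur and Lowe~\cite{ACC} for $p>2$, are for the problem in which only $H=H_0$ must be accepted. Comparing norms does not close this gap, since any comparison loses a factor that nearby thresholds cannot absorb. We therefore ask:
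\[
\textit{What does tolerance cost in each Schatten norm?}
\]
We answer this question for all $p\in[1,\infty]$.

\subsection{Main results}

Let $d=2^n$. We write $\|A\|_p=(\tr|A|^p/d)^{1/p}$ for the normalized Schatten norm and $\|A\|=\|A\|_\infty$ for the operator norm.

\begin{problem}[Tolerant certification]\label{prob}
Let $0\le\eps_1<\eps_2$ and $\Lambda\ge2\eps_2$. Let $H_0$ (known) and $H$ (unknown) be traceless $n$-qubit Hamiltonians of operator norm at most $\Lambda$. Using queries to $e^{-\ii Ht}$ with $t\in\R$, decide with probability at least $2/3$ which of the following holds, given that one does:
\begin{itemize}
\item \textsc{Accept}: $\|H-H_0\|_p\le\eps_1$;
\item \textsc{Reject}: $\|H-H_0\|_p\ge\eps_2$.
\end{itemize}
\end{problem}

Throughout the paper,
\[
\Delta=H-H_0,\qquad \eps=\eps_2,\qquad \gamma=\eps_2-\eps_1,\qquad \eta=\gamma/\eps,
\]
\[
N=\min\{d,1/\eta\},\qquad Q=\max\bigl\{1,\min\{d\eta,(\Lambda/\eps)^p\}\bigr\}.
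\]

\begin{theorem}[Main; Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:main}
Fix $p\in[1,\infty]$. The optimal total evolution time for Problem~\ref{prob} is $\Theta(\kappa_p/\gamma)$, where
\[
\kappa_p=\begin{cases}
\log(2+\log N), & p=1,\\
1, & 1<p\le2,\\
Q^{1/2-1/p}, & 2<p<\infty,\\
\sqrt d, & p=\infty.
\end{cases}
\]
The implied constants depend only on $p$. The result holds with or without controlled queries.
\end{theorem}

The bound $\Lambda$ is no restriction. In~\cite{GJW} the Pauli coefficients are bounded by a constant and $\eps_2<1$. We may then take $\Lambda$ to be a multiple of $4^n$, which gives $Q=\max\{1,d\eta\}$. Our hard instances have Pauli coefficients at most $2\eps_2$, so the theorem is tight in that setting too.

Taking $p=2$ recovers the time bound in the main theorem of~\cite{GJW}. Taking $\eps_1=0$ recovers their result for $p<2$ and the result of~\cite{ACC} with time reversal. Theorem~\ref{thm:main} also shows two effects that are invisible in these cases.
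\begin{itemize}
\item The trace norm is the smallest normalized Schatten norm, yet its tolerant certification is strictly harder than that of the Frobenius norm. Heisenberg scaling in $\gamma$, uniformly in $d$, is impossible even with time reversal.
\item For $2<p<\infty$, one might expect tolerance to multiply the one-sided cost by $\eps/\gamma$. The true cost can be polynomially smaller. At $\gamma=\eps/d$ and large $\Lambda$ that guess gives $d^{1/2-1/p}/\gamma$, whereas the answer is $\Theta(1/\gamma)$.
\end{itemize}

\subsubsection{Implications for query complexity}

For Hamiltonians with $m$ Pauli terms of size at most $B$, the algorithm of~\cite{GJW} makes $O(m^{3/2}B\eps/\gamma^2)$ controlled queries, and the queries get shorter as $\gamma/\eps\to0$. Ours can all have one duration that does not depend on the precision.

\begin{corollary}[Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{cor:queries}
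The optimal time is attained with $O(\Lambda\kappa_p/\gamma)$ controlled queries to $e^{\pm\ii H/\Lambda}$. If $2\le p<\infty$ and $d\eta\ge(\Lambda/\eps)^p$, this number is optimal, even among algorithms whose queries have arbitrary durations.
\end{corollary}

For $p=2$ and $\Lambda=mB$, this is $O(mB/\gamma)$ queries.

\subsubsection{Ancilla-free approach}

The algorithm behind Theorem~\ref{thm:main} optimizes evolution time and queries. We do not bound its gate count or its workspace. For the Frobenius norm we give a separate, explicit algorithm that reduces the workspace of~\cite{GJW}.

\begin{theorem}[Informal version of Theorem~\ref{thm:ancilla}]\label{thm:ancilla-informal}
For $p=2$, evolution time $O(1/\gamma)$ is attained with uncontrolled queries and $\min\{n,2\log(\eps/\gamma)+O(1)\}$ ancillas. No ancilla is needed if $\eps/\gamma=O(1)$, or if $n\ge2\log(\Lambda/\gamma)+O(1)$.
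\end{theorem}

Table~\ref{tab} compares the evolution times with earlier work.

\begin{table}[t]
\centering\small
\begin{tabular}{lcccl}
\toprule
Reference & Norm & Tolerant & Time reversal & Evolution time\\
\midrule
\cite{ST,ELZ,ACC} & $p=2$ & No & No & $\Theta(\min\{\eps^{-2},\sqrt d/\eps\})$\\
\cite{KK} & $p=2$ & Yes & No & $\widetilde O(\gamma^{-2})$\\
\cite{GJW} & $p=2$ & Yes & Yes & $\Theta(\gamma^{-1})$\\
\cite{GJW} & $1\le p<2$ & No & Yes & $\Theta(\eps^{-1})$\\
\cite{ACC} & $2<p\le\infty$ & No & Yes & $\Theta(\min\{\eps^{-p/2},d^{1/2-1/p}/\eps\})$\\
\midrule
Theorem~\ref{thm:main} & $p=1$ & Yes & Yes & $\Theta(\gamma^{-1}\log(2+\log N))$\\
 & $1<p\le2$ & Yes & Yes & $\Theta(\gamma^{-1})$\\
 & $2<p<\infty$ & Yes & Yes & $\Theta(\gamma^{-1}Q^{1/2-1/p})$\\
 & $p=\infty$ & Yes & Yes & $\Theta(\gamma^{-1}\sqrt d)$\\
\bottomrule
\end{tabular}
\caption{Certification of arbitrary traceless Hamiltonians, with $\Lambda=1$.}\label{tab}
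\end{table}

\subsection{Technical overview}

\paragraph{Hamiltonian phase encoding.}
Let $z$ be a function of $\Delta$ with $|z|=1$. Suppose that $z(A)-z(B)=\ip{u_B}{(A-B)v_A}$ for vectors of squared norm at most $w$. Then the phase $z(\Delta)$ can be applied in evolution time $O(w+1/\Lambda)$. This adapts the adversary algorithms of~\cite{Bel,BY} to our oracle. We take $z(\Delta)\approx\exp(\ii\|\Delta\|_p^p/\ell)$ and decrease $\ell$ geometrically.

\paragraph{Determinants.}
This phase equals $\det U(\Delta)$ for a scalar function $U$ of modulus one. Writing cofactors as inner products of Slater determinants, we turn a factorization of the divided difference of $U$ into one for $\det U$. Working with $U$ rather than $|x|^p$ matters because $U$ is bounded: one eigenvalue, however large, moves the phase by at most $2$. This is why $Q$ contains $d\eta$ rather than $d$.

\paragraph{Weighted dyadic analysis.}
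We split $|x|^p$ into dyadic pieces and factorize each piece unevenly. The long vectors go to the eigenvalues at the scale of the piece, and a bound on $\|\Delta\|_p$ limits their number. For $p\ne1,2$ the costs of the scales form geometric series, so no logarithm is lost. For $p=1$, about $\log N$ scales contribute equally. Treated together they cost only $\log\log N$.

\paragraph{Rabi oscillations.}
For a known state $\psi$, time reversal isolates the part of $\Delta$ that couples $\psi$ to its orthogonal complement. This part generates a two-level oscillation whose frequency is the energy uncertainty of $\psi$. For a random stabilizer state with little entanglement to the ancillas, the frequency is close to $\|\Delta\|_2$.

\paragraph{Lower bounds.}
All our lower bounds follow from a commutator form of the adversary method. For $p>2$ we embed approximate counting. For $p=1$ we use a matrix $X$ and a rotation whose commutator with $X$ is much smaller than its commutator with $|X|$. The rotation relates two eigenvalue distributions that are hard to distinguish but have different mean absolute values.

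\subsection{Related work}

\paragraph{Hamiltonian certification.}
The closest results are~\cite{GJW,ACC}, described above. Allen et al.~\cite{ACC} and, independently, Escudero Guti\'errez, Lee and Zur~\cite{ELZ} showed that time $O(1/\eps)$ is impossible for general Hamiltonians without time reversal. Backward evolution therefore cannot be removed from our theorems. In the forward-only model, tolerant Frobenius tests follow from Sinha and Tong~\cite{ST} and Kale and Kallaugher~\cite{KK}. Local Hamiltonians admit forward-only certification at the Heisenberg limit~\cite{BCE}. Gao et al.\ also give an ancilla-free test for thresholds $(\eps,4\eps)$ with time $\widetilde O(m^{3/2}/\eps)$. It needs only forward evolution and product inputs, so Theorem~\ref{thm:ancilla-informal} does not subsume it.

\paragraph{Perturbation of matrix functions.}
Factorizing divided differences is the standard tool for operator Lipschitz functions~\cite{AP16}. The absolute value is not operator Lipschitz~\cite{Kato}, and Aleksandrov and Peller~\cite{AP11} proved that the sharp correction is a double logarithm. Lemmas~\ref{lem:abs} and~\ref{lem:rotation} are versions of the two halves of their estimate, and the second uses the classical Hilbert-matrix example (see~\cite{Dav}). We prove both in the form we need. Our contribution here is to show that the same double logarithm governs evolution time.

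\paragraph{Other related work.}
The adversary method is developed in~\cite{Amb,HLS,LMRSS,Bel,BY}, and for continuous time in~\cite{BR}. It is applied to forward-only certification in~\cite{ELZ}. The discrete lower bound for approximate counting is due to Nayak and Wu~\cite{NW}. Quantum algorithms for Schatten norms in other access models appear in~\cite{CM,LS}.

\subsection{Discussion}

Theorem~\ref{thm:main} settles the evolution time of Schatten-norm certification with time reversal for each fixed $p$. We leave three questions open.
\begin{enumerate}
\item Can the optimal time for $p<2$ be attained with few gates and a small workspace?
\item Can the ancillas in Theorem~\ref{thm:ancilla-informal} be removed in every parameter regime?
\item How does the optimal time depend on $p$ as $p\to1$ and as $p\to\infty$?
\end{enumerate}

\section{Preliminaries}

\subsection{Notation and model}

We use $\log$ for base $2$ and $\ln$ for base $e$. Inner products are conjugate-linear in the first argument. A matrix on $\CC^d$ acts on $\CC^d\otimes\mathcal K$ through the first factor. A function is \emph{unimodular} if all its values have modulus one. We fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Fourier transforms are normalized by $g(x)=\int\hat g(\xi)e^{\ii\xi x}\,d\xi$. Failure probabilities $\delta$ lie in $(0,1/3]$.

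As in~\cite{GJW}, an algorithm interleaves a bounded number of queries with arbitrary known operations and measurements, and it may be adaptive. A query to $e^{-\ii Ht}$, controlled or not, costs $|t|$. The evolution time is the largest total cost on any branch.

\subsection{Trotter simulation}\label{sec:trotter}

The Lie--Trotter formula converges uniformly over $\|H\|\le\Lambda$, and using more steps does not change the evolution time. So for known unitaries $G_j$, reals $c_j$ and a known Hermitian $G$, we can evolve under $G+\sum_jc_jG_jHG_j^\dagger$ for time $t$, to any accuracy, at cost $|t|\sum_j|c_j|$.

In particular, controlled queries can be simulated at no extra evolution time, a known fact~\cite{DNSM}. For a Pauli string $P$ let $G_P=\ket0\bra0\otimes P+\ket1\bra1\otimes I$. Since $\tr H=0$, the average of $G_P(I\otimes H)G_P$ over all $P$ is $\ket1\bra1\otimes H$.

\subsection{Interval search}

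The following standard search plays the role of the binary check in~\cite{GJW}.

\begin{lemma}\label{lem:search}
Let $F\in[0,\ell_0]$ be a quantity determined by $H$. Let $0\le\theta_1<\theta_2\le\ell_0$, $\ell_*=\theta_2-\theta_1$ and $\beta>0$. Suppose that whenever $[\theta_1,\theta_2]\subseteq[a,a+\ell]\subseteq[0,\ell_0]$, some test of evolution time at most $T_*(\ell_*/\ell)^\beta$ distinguishes $F\in[a,a+\ell/3]$ from $F\in[a+2\ell/3,a+\ell]$ with probability $2/3$. Then $F\le\theta_1$ can be distinguished from $F\ge\theta_2$ with probability $1-\delta$ in time $O_\beta(T_*\log(1/\delta))$.
\end{lemma}

\begin{proof}
Start from $[0,\ell_0]$. While the current interval $[a,a+\ell]$ contains $[\theta_1,\theta_2]$, run its test, with the error reduced to $\delta\ell_*/(3\ell)$ by majority vote. Discard the outer third that the test rules out. On stopping, answer $F\ge\theta_2$ if $a>\theta_1$, and answer $F\le\theta_1$ otherwise, in which case $a+\ell<\theta_2$.

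The tested lengths shrink by the factor $2/3$ and are at least $\ell_*$, so the errors sum to at most $\delta$. Unless an error occurs, $F$ stays in the interval and the answer is correct. The total time is $\sum_\ell O\bigl(T_*(\ell_*/\ell)^\beta\log(3\ell/(\delta\ell_*))\bigr)=O_\beta(T_*\log(1/\delta))$.
\end{proof}

\section{Divided-difference analysis of Schatten norms}\label{sec:analysis}

This section contains the analytic part of the upper bound. The proofs are in Appendix~\ref{app:analysis}.

\begin{definition}[Weight]
A function $W:\R\to[0,\infty)$ is a \emph{weight} for a kernel $k:\R^2\to\CC$ if there are vectors $u_x,v_x$ in a Hilbert space with
\[
k(x,y)=\ip{u_y}{v_x},\qquad \|u_x\|^2,\|v_x\|^2\le W(x)\qquad(x,y\in\R).
\]
It is a weight for a function $g:\R\to\CC$ if it is a weight for some kernel $k$ with $g(x)-g(y)=(x-y)k(x,y)$.
\end{definition}

\begin{definition}[Cost]
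A function $z$ on a set $\mathcal D$ of Hermitian $d\times d$ matrices has \emph{cost} at most $w$ if there are a Hilbert space $\mathcal K$ and vectors $u_A,v_A\in\CC^d\otimes\mathcal K$ with
\[
z(A)-z(B)=\ip{u_B}{(A-B)v_A},\qquad \|u_A\|^2,\|v_A\|^2\le w\qquad(A,B\in\mathcal D).
\]
\end{definition}

The first lemma connects the two notions. The matrices in $\mathcal D$ need not commute.

\begin{lemma}[Determinants]\label{lem:det}
If $U:\R\to\CC$ is unimodular and has weight $W$, then $A\mapsto\det U(A)$ has cost at most $\sup_{A\in\mathcal D}\tr W(A)$ on $\mathcal D$.
\end{lemma}

The second lemma moves the weight of a localized function onto a neighborhood of its support. For $s>0$ let $I_s=\{x:s/4<|x|<4s\}$.

\begin{lemma}[Localization]\label{lem:local}
Suppose that $g$ vanishes outside $\{s/2\le|x|\le2s\}$, that $|g|\le M$, and that $g$ has constant weight $b$. Then for every $t>0$ it has weight
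\[
b\,\one_{I_s}+\frac{CM}{s}\bigl(t\,\one_{I_s}+t^{-1}\bigr),
\]
where $C$ is an absolute constant.
\end{lemma}

The third lemma treats many scales of the absolute value at once.

\begin{lemma}[cf.~\cite{AP11}]\label{lem:abs}
For $0<s_0\le s_1$, the function $|x|(\chi(x/s_1)-\chi(x/s_0))$ has constant weight $O(\log(2+\log(s_1/s_0)))$.
\end{lemma}

Together they give the estimate that the algorithm uses.

\begin{proposition}\label{prop:cost}
Let $1\le p<\infty$, $0<\ell\le(2\Lambda)^p$ and $R\ge\ell^{1/p}$. Let $\mathcal D_R$ be the set of Hermitian $A$ with $\|A\|\le2\Lambda$ and $\|A\|_p\le R$. There is a real function $\widetilde F$ with $\bigl|\widetilde F(A)-\|A\|_p^p\bigr|\le\ell/12$ on $\mathcal D_R$ such that $e^{\ii\widetilde F/\ell}$ has cost $O(w)$ on $\mathcal D_R$, where
\[
w=\frac{R^{p-1}}{\ell}\cdot\begin{cases}
\log(2+\log\min\{d,R/\ell\}), & p=1,\\
1, & 1<p\le2,\\
1+\bigl(\min\{\Lambda^p,\ell d\}/R^p\bigr)^{1/2-1/p}, & p>2.
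\end{cases}
\]
\end{proposition}

\section{Ancilla-assisted certification}

\subsection{Hamiltonian phase encoding}

The next lemma turns a cost bound into a measurement. Its proof, in Appendix~\ref{app:phase}, converts the factorization into one for the unitary oracle and then follows Belovs and Yolcu~\cite{Bel,BY}.

\begin{lemma}\label{lem:phase}
Let $z$ be unimodular with cost at most $w$ on $\mathcal D$. There is a procedure that makes $O(1+\Lambda w)$ controlled queries to $e^{\pm\ii H/\Lambda}$ and, whenever $\Delta\in\mathcal D$, outputs $1$ with probability within $1/100$ of $(1+\operatorname{Re}z(\Delta))/2$.
\end{lemma}

For the operator norm we encode the answer itself. The proof is also in Appendix~\ref{app:phase}.

\begin{lemma}\label{lem:infty}
Let $z(A)=1$ if $\|A\|\le\eps_1$ and $z(A)=-1$ if $\|A\|\ge\eps_2$. Then $z$ has cost $O(\sqrt d/\gamma)$ on the union of these two sets.
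\end{lemma}

\subsection{Tolerant certification in every Schatten norm}

\begin{theorem}\label{thm:upper}
For fixed $p\in[1,\infty]$, Problem~\ref{prob} can be solved with probability $1-\delta$ in evolution time $O(\kappa_p\gamma^{-1}\log(1/\delta))$, using only controlled queries to $e^{\pm\ii H/\Lambda}$. The same evolution time is attained with uncontrolled queries of shorter duration.
\end{theorem}

\begin{proof}
The last sentence follows from Section~\ref{sec:trotter}. The case $p=\infty$ follows from Lemmas~\ref{lem:phase} and~\ref{lem:infty} and a majority vote.

For $p<\infty$ we apply Lemma~\ref{lem:search} with $F=\|\Delta\|_p^p$, $\theta_j=\eps_j^p$ and $\ell_0=(2\Lambda)^p$. Then
\[
\eps^{p-1}\gamma\le\ell_*\le\min\{\eps^p,\,p\,\eps^{p-1}\gamma\}.
\]
Consider an interval $[a,a+\ell]$ as in that lemma, and put $R^p=\eps^p+\ell$. If $F$ lies in the interval then $\Delta\in\mathcal D_R$, because $a\le\theta_1$. Take $\widetilde F$ and $w$ from Proposition~\ref{prop:cost}, and apply Lemma~\ref{lem:phase} to
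\[
z=-\ii\exp\bigl(\ii(\widetilde F-a-\ell/2)/\ell\bigr).
\]
A constant phase does not change the cost. If $F$ is in the upper third of the interval, then $\operatorname{Re}z(\Delta)$ is the sine of a number in $[1/12,7/12]$. In the lower third it is the sine of a number in $[-7/12,-1/12]$. The output is therefore $1$ with probability above $0.53$ in the first case and below $0.47$ in the second. A constant number of runs gives the required test. Its evolution time is $O(1/\Lambda+w)=O(w)$, since $w\ge1/R\ge1/(3\Lambda)$.

It remains to bound $w$. Put $\lambda=\ell/\ell_*\ge1$. Then $R^p\le2\lambda\eps^p$ and $\ell\ge\lambda\eps^{p-1}\gamma$, so
\[
R^{p-1}/\ell\le2\lambda^{-1/p}/\gamma.
\]
For $p=1$ we also have $R/\ell\le1+1/\eta$, so $\min\{d,R/\ell\}\le2N$. For $p>2$ we have $\min\{\Lambda^p,\ell d\}\le p\lambda\eps^pQ$, so the second term of $w$ is
\[
\frac{R^{p/2}\min\{\Lambda^p,\ell d\}^{1/2-1/p}}{\ell}
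\le\frac{(2\lambda\eps^p)^{1/2}(p\lambda\eps^pQ)^{1/2-1/p}}{\lambda\eps^{p-1}\gamma}
=O\!\left(\frac{\lambda^{-1/p}Q^{1/2-1/p}}{\gamma}\right).
\]
In every case $w=O(\lambda^{-1/p}\kappa_p/\gamma)$. Lemma~\ref{lem:search} with $\beta=1/p$ completes the proof.
\end{proof}

\section{Ancilla-free certification}

In this section $p=2$ and no query is controlled. The proofs are in Appendix~\ref{app:ancilla}.

Let $\psi$ be a known pure state of the system and $k$ ancillas, with reduced state $\rho$ on the system. Its energy uncertainty is
\[
\sigma=\sqrt{\tr(\rho\Delta^2)-\tr(\rho\Delta)^2}.
\]

\begin{lemma}\label{lem:rabi}
For $0\le\theta_1<\theta_2$, we can distinguish $\sigma\le\theta_1$ from $\sigma\ge\theta_2$ with probability $1-\delta$ in time $O(\log(1/\delta)/(\theta_2-\theta_1))$, using no qubits besides those of $\psi$.
\end{lemma}

We choose $\psi$ as follows, for $0\le k\le n$. Put $k$ system qubits in Bell pairs with the ancillas and the others in $\ket0$. Then apply a uniformly random Clifford unitary to the system.

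\begin{lemma}\label{lem:clifford}
For Hermitian $X$, the random variable $\tr(\rho X)$ has mean $\tr X/d$ and variance
\[
\frac{2^{n-k}-1}{d^2-1}\Bigl(\|X\|_2^2-(\tr X/d)^2\Bigr)\le\frac{\|X\|_2^2}{2^kd}.
\]
Consequently $\E\bigl|\sigma-\|\Delta\|_2\bigr|\le2\|\Delta\|/\sqrt{2^kd}$.
\end{lemma}

\begin{theorem}\label{thm:ancilla}
Suppose that $\Delta$ has at most $m$ Pauli terms, where $m=4^n$ is allowed. There is an absolute constant $C$ such that Problem~\ref{prob} with $p=2$ can be solved with probability $1-\delta$ in time $O(\gamma^{-1}\log(1/\delta))$, with uncontrolled queries and $k\le n$ ancillas, whenever
\[
k=n\qquad\text{or}\qquad 2^kd\,\gamma^2\ge C\min\{\Lambda^2,\,m\eps^2,\,d\eps^2\}.
\]
If $\eps/\gamma=O(1)$, the same holds with $k=0$ and no further condition.
\end{theorem}

\section{Lower bounds}

\begin{theorem}\label{thm:lower}
Fix $p\in[1,\infty]$. Every algorithm for Problem~\ref{prob} needs evolution time $\Omega(\kappa_p/\gamma)$. This holds even with controlled queries and unlimited ancillas, and even if $H_0=0$ and $H$ is diagonal with Pauli coefficients at most $2\eps$. If $2\le p<\infty$ and $d\eta\ge(\Lambda/\eps)^p$, it also needs $\Omega(\Lambda\kappa_p/\gamma)$ queries.
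\end{theorem}

The proofs for this section are in Appendix~\ref{app:lower}. The hard instances are the traceless Hamiltonians $H_x=Z\otimes\diag(x)$, with $x$ in a finite set $\mathcal X\subset\R^{d/2}$. Let $X_i$ be the operator on $\CC^{\mathcal X}$ with $X_i\ket x=x_i\ket x$. We use the adversary method in the following form.

\begin{lemma}\label{lem:adv}
Let $\Gamma$ be an operator on $\CC^{\mathcal X}$ with $\|\Gamma\|\le1$, and let $\alpha$ and $\beta=\Gamma\alpha$ be unit vectors. Put $\nu=\max_i\|[\Gamma,X_i]\|$. Suppose that an algorithm rejects $H_x$ with probability at most $0.35$ when $x$ is drawn from $|\alpha_x|^2$, and with probability at least $0.65$ when $x$ is drawn from $|\beta_x|^2$. Then its evolution time is at least $1/(5\nu)$. If $\mathcal X\subseteq\{0,L\}^{d/2}$, it makes at least $L/(10\nu)$ queries.
\end{lemma}

For the trace norm, $\Gamma$ is a tensor power of the following rotation.

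\begin{lemma}[cf.~\cite{Dav,AP11}]\label{lem:rotation}
For each integer $J\ge2$ there are a real diagonal matrix $X$ with $2J$ distinct entries, an orthogonal matrix $V$ and a unit vector $\psi$ such that $\|X\|=J^22^J$, $\|[V,X]\|\le\pi$ and
\[
\ip{V\psi}{|X|V\psi}-\ip{\psi}{|X|\psi}\ge\tfrac13\ln J-\tfrac14.
\]
\end{lemma}

\appendix

\section{Deferred proofs of the divided-difference analysis}\label{app:analysis}

We begin with four standard rules.

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(a)] A kernel keeps its weight if its arguments are exchanged, or if it is multiplied by a function of $x$ or of $y$ of modulus at most $1$. Weights add under sums of kernels, sums of functions, and products of unimodular functions.
\item[(b)] If $g$ has weight $W$ and $s>0$, then $c\,g(x/s)$ has weight $(|c|/s)W(x/s)$.
\item[(c)] If $f$ is real and has weight $W$, then $e^{\ii f}$ has weight $W$.
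\item[(d)] Let $g$ be smooth and compactly supported. The kernel $g(x-y)$ has constant weight $\int|\hat g|$, and the function $g$ has constant weight $\int|\xi\hat g(\xi)|\,d\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), conjugate the vectors, rescale them, or take direct sums. For products use
\[
g_1(x)g_2(x)-g_1(y)g_2(y)=g_1(x)\bigl(g_2(x)-g_2(y)\bigr)+g_2(y)\bigl(g_1(x)-g_1(y)\bigr).
\]
Part (b) is a change of variables. Parts (c) and (d) follow by reading the integrals below as $L^2$ inner products:
\begin{align*}
e^{\ii f(x)}-e^{\ii f(y)}&=\ii\bigl(f(x)-f(y)\bigr)\int_0^1e^{\ii tf(x)}e^{\ii(1-t)f(y)}\,dt,\\
g(x-y)&=\int\hat g(\xi)e^{\ii\xi x}e^{-\ii\xi y}\,d\xi,\\
g(x)-g(y)&=(x-y)\int\!\!\int_0^1\ii\xi\hat g(\xi)e^{\ii\xi tx}e^{\ii\xi(1-t)y}\,dt\,d\xi.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Let $u_x,v_x\in\mathcal K$ be the vectors for $U$, and let $P_x^A$ be the spectral projections of $A$. Define maps $\CC^d\to\CC^d\otimes\mathcal K$ by $u(A)=\sum_xP_x^A\otimes u_x$ and $v(A)=\sum_xP_x^A\otimes v_x$. Since $P_y^B(A-B)P_x^A=(x-y)P_y^BP_x^A$,
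\begin{equation}\label{eq:doi}
U(A)-U(B)=\sum_{x,y}\bigl(U(x)-U(y)\bigr)P_y^BP_x^A=u(B)^\dagger(A-B)v(A).
\end{equation}
For the standard basis $e_1,\dots,e_d$, both $\sum_j\|u(A)e_j\|^2$ and $\sum_j\|v(A)e_j\|^2$ are at most $\tr W(A)$.

Let $M_t=tU(A)+(1-t)U(B)$, and let $C_{ij}(t)$ be its cofactors. Differentiating $\det M_t$ gives
\begin{equation}\label{eq:jacobi}
\det U(A)-\det U(B)=\int_0^1\sum_{i,j}C_{ij}(t)\bigl(U(A)-U(B)\bigr)_{ij}\,dt.
\end{equation}
We have $M_t=L_B(t)^\dagger R_A(t)$, where
\[
L_B(t)=\begin{pmatrix}\sqrt t\,I\\ \sqrt{1-t}\,U(B)^\dagger\end{pmatrix},\qquad
R_A(t)=\begin{pmatrix}\sqrt t\,U(A)\\ \sqrt{1-t}\,I\end{pmatrix}.
\]
Both are isometries because $U$ is unimodular. In $\bigwedge^{d-1}\CC^{2d}$ put
\[
l_i^B(t)=(-1)^i\bigwedge_{k\ne i}L_B(t)e_k,\qquad r_j^A(t)=(-1)^j\bigwedge_{k\ne j}R_A(t)e_k.
\]
The inner product of two wedge products is the determinant of the matrix of inner products of their factors. Hence $(l_i^B(t))_i$ and $(r_j^A(t))_j$ are orthonormal families, and $C_{ij}(t)=\ip{l_i^B(t)}{r_j^A(t)}$. Define vector-valued functions of $t\in[0,1]$ by
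\[
u_B(t)=\sum_iu(B)e_i\otimes l_i^B(t),\qquad v_A(t)=\sum_jv(A)e_j\otimes r_j^A(t).
\]
By \eqref{eq:doi} and \eqref{eq:jacobi}, $\det U(A)-\det U(B)=\ip{u_B}{(A-B)v_A}$ in the $L^2$ inner product. By orthonormality, $\|u_B\|^2\le\tr W(B)$ and $\|v_A\|^2\le\tr W(A)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Write $I=I_s$ and $\vartheta(x)=\chi(x/(2s))-\chi(4x/s)$. This function equals $1$ on $\{s/2\le|x|\le2s\}$ and vanishes outside $I$. By Lemma~\ref{lem:rules}(b,d) it has constant weight $C/s$; let $u_x,v_x$ be its vectors. Checking the four cases of membership of $x$ and $y$ in $I$ gives
\[
g(x)-g(y)=\one_I(x)\one_I(y)\bigl(g(x)-g(y)\bigr)+\bigl(g(x)\one_{I^c}(y)+g(y)\one_{I^c}(x)\bigr)\bigl(\vartheta(x)-\vartheta(y)\bigr).
\]
The first term is $x-y$ times a kernel of weight $b\one_I$. The second is $(x-y)\ip{u'_y}{v'_x}$, where
\[
v'_x=\sqrt{t/M}\,g(x)v_x\oplus\sqrt{M/t}\,\one_{I^c}(x)v_x,\qquad
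u'_y=\sqrt{M/t}\,\one_{I^c}(y)u_y\oplus\sqrt{t/M}\,\overline{g(y)}\,u_y.
\]
These have squared norm at most $(CM/s)(t\one_I+t^{-1})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:abs}]
Let $\omega(x)=\chi(x/s_1)-\chi(x/s_0)$. It is even, bounded by $1$, and supported in $\{s_0\le|x|\le2s_1\}$. The function $x\omega(x)$ is a difference of two rescalings of $x\chi(x)$, so it has weight $O(1)$.

By Lemma~\ref{lem:rules}(a) we may treat the four sign patterns of $(x,y)$ separately, counting $0$ as positive. When the signs agree, we use the kernel of $x\omega(x)$, up to sign. When they differ, put $a=|x|$ and $b=|y|$. The divided difference is then
\[
\pm\Bigl(\omega(a)\frac a{a+b}-\omega(b)\frac b{a+b}\Bigr).
\]
So it suffices to bound the weight of the kernel $a/(a+b)$ restricted to $a\in[s_0,2s_1]$. We split the range of $b$ into three parts.

For $b\le s_0/2$ the kernel is $\sum_{j\ge0}(-s_0/a)^j(b/s_0)^j$. The $j$th term has weight $2^{-j}$, so the sum has weight $2$. For $b\ge4s_1$ it is $-\sum_{j\ge1}(-a/(2s_1))^j(2s_1/b)^j$, which has weight $1$.

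For the remaining $b$ we have $|\ln a-\ln b|\le J:=\ln(4s_1/s_0)$, where $J>1$. The kernel equals $G(\ln a-\ln b)$ with $G(u)=\chi(u/J)/(1+e^{-u})$. Now $\int|G|\le4J$, while $\int|G'|$ and $\int|G''|$ are $O(1)$. Hence $|\hat G(\xi)|=O(\min\{J,|\xi|^{-1},\xi^{-2}\})$, and $\int|\hat G|=O(1+\ln J)$. Lemma~\ref{lem:rules}(d), in the variables $\ln a$ and $\ln b$, finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
We take $\widetilde F(A)=\tr f(A)/d$ for a real function $f$ within $\ell/12$ of $|x|^p$ on $[-2\Lambda,2\Lambda]$. Then $e^{\ii\widetilde F(A)/\ell}=\det U(A)$ for $U=e^{\ii f/(\ell d)}$. By Lemma~\ref{lem:det}, it is enough to find a weight $W$ for $U$ with $\tr W(A)=O(w)$ on $\mathcal D_R$.

\emph{The case $p=2$.} Take $f(x)=x^2$. Since $x+y=\ip{(\sqrt R,\,y/\sqrt R)}{(x/\sqrt R,\,\sqrt R)}$, the function $U$ has weight $W(x)=(R+x^2/R)/(\ell d)$. Thus $\tr W(A)\le2R/\ell$.

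\emph{Dyadic pieces.} Now let $p\ne2$, and let $s$ range over integer powers of $2$. Let $s_0$ be the largest with $(2s_0)^p\le\ell/12$, and $S$ the smallest with $S\ge2\Lambda$. Put
\[
f_s(x)=|x|^p\bigl(\chi(x/s)-\chi(2x/s)\bigr),\qquad
f(x)=\sum_{s_0<s\le S}f_s(x)=|x|^p\bigl(\chi(x/S)-\chi(x/s_0)\bigr).
\]
On $[-2\Lambda,2\Lambda]$, the function $f$ differs from $|x|^p$ by at most $(2s_0)^p\le\ell/12$.

The function $f_1$ is smooth and compactly supported, and $f_s(x)=s^pf_1(x/s)$. So $U_s=e^{\ii f_s/(\ell d)}$ has constant weight $O(s^{p-1}/(\ell d))$. Moreover $U_s-1$ vanishes outside $\{s/2\le|x|\le2s\}$ and has modulus $O(\min\{s^p/(\ell d),1\})$. Apply Lemma~\ref{lem:local} to $U_s-1$ with $t=t_s:=\max\{1,(s/R)^{p/2}\}$. This gives a weight $W_s$ for $U_s$.

Fix $A\in\mathcal D_R$, and let $n_s$ be the number of its eigenvalues in $I_s$. By Markov's inequality $n_s\le4^pd/t_s^2$, so $t_sn_s+d/t_s=O(d/t_s)$. Therefore
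\[
\tr W_s(A)=O\Bigl(\frac{s^{p-1}n_s}{\ell d}+c_s\Bigr),\qquad
c_s:=\min\Bigl\{\frac{s^{p-1}}\ell,\frac ds\Bigr\}\min\bigl\{1,(R/s)^{p/2}\bigr\}.
\]
An eigenvalue $x$ lies in at most four of the sets $I_s$, and each of these has $s<4|x|$. Also, the mean of $|x|^{p-1}$ over the eigenvalues is at most $R^{p-1}$, by Jensen's inequality. So the terms $s^{p-1}n_s/(\ell d)$ sum to $O(R^{p-1}/\ell)$. Since $U=\prod_sU_s$ and weights add, it remains to sum the $c_s$.

\emph{The case $p>1$.} The terms with $s\le R$ are at most $s^{p-1}/\ell$, and they sum to $O(R^{p-1}/\ell)$. For $s>R$,
\[
c_s=R^{p/2}\min\bigl\{s^{p/2-1}/\ell,\ d\,s^{-p/2-1}\bigr\}.
\]
If $p<2$, the first entry of the minimum decreases geometrically, and these terms also sum to $O(R^{p-1}/\ell)$. If $p>2$, the minimum increases geometrically up to $s=(\ell d)^{1/p}$ and then decreases geometrically. As $s\le S<4\Lambda$, the sum is
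\[
O\bigl(R^{p/2}\min\{\Lambda,(\ell d)^{1/p}\}^{p/2-1}/\ell\bigr)=O(w).
\]

\emph{The case $p=1$.} Let $R'=\min\{R,\ell d\}$, and let $s_1$ be the largest power of $2$ that is at most $\min\{R',S\}$. Since $R',S\ge\ell$ and $\ell/48<s_0\le\ell/24$, we have $1\le s_1/s_0\le48\min\{d,R/\ell\}$.

We use the weights $W_s$ only for $s_1<s\le S$. Such $s$ exceed $R'$ and satisfy $c_s\le\ell^{-1}(R'/s)^{1/2}$, so they contribute $O(1/\ell)$. The other pieces add up to $|x|(\chi(x/s_1)-\chi(x/s_0))$. By Lemmas~\ref{lem:abs} and~\ref{lem:rules}(b,c), the corresponding factor of $U$ has constant weight $O(\log(2+\log(s_1/s_0))/(\ell d))$. It contributes $O(w)$ to the trace.
\end{proof}

\section{Deferred proofs in ancilla-assisted certification}\label{app:phase}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
We may discard from $\mathcal D$ every $A$ with $\|H_0+A\|>\Lambda$. Put $h_A=(H_0+A)/\Lambda$, $U_A=e^{-\ii h_A}$ and $E_{BA}=U_B^\dagger U_A-I$. The oracle is $U_\Delta$.

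\emph{Step 1: passing to unitaries.} The function $q(u)=\chi(u/2)\,u/(e^{-\ii u}-1)$ extends to a smooth function supported in $[-4,4]$. We claim that
\[
A-B=\Lambda\int\hat q(\xi)\,e^{-\ii\xi h_B}E_{BA}\,e^{\ii\xi h_A}\,d\xi.
\]
Evaluate both sides between an eigenvector of $h_B$ with eigenvalue $y$ and one of $h_A$ with eigenvalue $x$. Since $|x-y|\le2$, each side gives $\Lambda(x-y)$ times their inner product, which proves the claim.

Insert this identity into the definition of cost, and multiply by $\overline{z(B)}$. Absorb $z(B)$, the exponentials and $\Lambda\hat q(\xi)$ into the vectors, which become $L^2$ functions of $\xi$. We obtain vectors $u'_A,v'_A$ of squared norm at most $w':=\Lambda w\int|\hat q|$ with
\[
\overline{z(B)}z(A)-1=\ip{u'_B}{E_{BA}v'_A}.
\]

\emph{Step 2: symmetrizing.} Exchanging $A$ and $B$ and conjugating shows that the same number equals $\ip{v'_B}{E_{BA}u'_A}$. With $y_A^\pm=(u'_A\pm v'_A)/2$, it therefore equals $\ip{y_B^+}{E_{BA}y_A^+}-\ip{y_B^-}{E_{BA}y_A^-}$. Put
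\[
y_A=y_A^+\oplus U_Ay_A^-,\qquad O_A=U_A\oplus U_A^\dagger.
\]
Then $\|y_A\|^2\le w'$. Using $U_B^\dagger(U_BU_A^\dagger-I)U_A=-E_{BA}$, we get
\begin{equation}\label{eq:gram}
1+\ip{O_By_B}{O_Ay_A}=\overline{z(B)}z(A)+\ip{y_B}{y_A}.
\end{equation}

\emph{Step 3: the procedure.} Let $r=\lceil C(1+w')\rceil$ for a large constant $C$. Choose a finite set $\mathcal D'\subseteq\mathcal D$ that comes within $\Lambda/(Cr)$ of every point of $\mathcal D$ in operator norm. The vectors $y_A$ with $A\in\mathcal D'$ lie in a space $\mathcal Y=(\CC^d\otimes\mathcal K')\oplus(\CC^d\otimes\mathcal K')$ with $\mathcal K'$ finite-dimensional. By \eqref{eq:gram}, the families $1\oplus O_Ay_A$ and $z(A)\oplus y_A$ have the same Gram matrix. So there is one unitary $V$ on $\CC\oplus\mathcal Y$ with
\[
V(1\oplus O_Ay_A)=z(A)\oplus y_A\qquad(A\in\mathcal D').
\]

We work in $\CC^{r+1}\oplus\mathcal Y$, where the first summand has basis $e_0,\dots,e_r$. Let $e=r^{-1/2}\sum_{j=1}^re_j$. The procedure is as follows.
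\begin{enumerate}
\item Prepare $(e_0+e)/\sqrt2$.
\item For $j=1,\dots,r$, apply $I\oplus O_\Delta$ and then apply $V$ on $\CC e_j\oplus\mathcal Y$.
\item Measure the projection onto $(e_0+e)/\sqrt2$, and output the result.
\end{enumerate}
Each application of $I\oplus O_\Delta$ takes two controlled queries.

Suppose that $\Delta\in\mathcal D'$. The loop fixes $e_0$. It maps $e\oplus r^{-1/2}y_\Delta$ to $z(\Delta)e\oplus r^{-1/2}y_\Delta$, because round $j$ multiplies the coefficient of $e_j$ by $z(\Delta)$ and restores the second summand. Hence it maps $e$ to within $2\sqrt{w'/r}\le2/\sqrt C$ of $z(\Delta)e$. The probability of output $1$ is thus within $O(1/\sqrt C)$ of $|1+z(\Delta)|^2/4=(1+\operatorname{Re}z(\Delta))/2$.

For general $\Delta\in\mathcal D$, replace it by the nearest $A\in\mathcal D'$. This moves the final state by at most $r\|\Delta-A\|/\Lambda\le1/C$, and it moves $z$ by at most $w\|\Delta-A\|=O(1/C)$. A large enough $C$ makes the total error at most $1/100$.
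\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:infty}]
In this proof, $A$ denotes a matrix with $\|A\|\le\eps_1$ and $B$ one with $\|B\|\ge\eps_2$. Let $\theta=(\eps_1+\eps_2)/2$. For each $B$, fix a unit eigenvector $b$ with eigenvalue $\varsigma\lambda$, where $\lambda\ge\eps_2$ and $\varsigma=\pm1$. Define matrix-valued functions of $(t,j)\in[0,\infty)\times\{\pm1\}$ by
\[
\alpha_A(t,j)=e^{-t(\theta I-jA)},\qquad \beta_B(t,j)=\one_{j=\varsigma}\,\varsigma\,e^{-t(\lambda-\theta)}\ket b\bra b.
\]
We use the inner product $\sum_j\int\tr(\beta^\dagger\alpha)\,dt$, and matrices act by left multiplication. Then $\|\alpha_A\|^2\le2d/\gamma$ and $\|\beta_B\|^2\le1/\gamma$. Since $\varsigma\bra b(B-A)=\bra b(\lambda I-\varsigma A)$ and $\lambda I-\varsigma A$ is positive definite,
\[
\ip{\beta_B}{(B-A)\alpha_A}=\int_0^\infty\bra b(\lambda I-\varsigma A)e^{-t(\lambda I-\varsigma A)}\ket b\,dt=1.
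\]
Divide $\alpha_A$ and multiply $\beta_B$ by $(2d)^{1/4}$, so that both have squared norm at most $\sqrt{2d}/\gamma$. Set
\[
v_A=\alpha_A\oplus0,\quad u_A=0\oplus(-2\alpha_A),\quad v_B=0\oplus\beta_B,\quad u_B=(-2\beta_B)\oplus0.
\]
Then $\ip{u_B}{(A-B)v_A}=2$ and $\ip{u_A}{(B-A)v_B}=-2$. For two matrices of the same type the inner product is $0$. These are the required differences of $z$.
\end{proof}

\section{Deferred proofs in ancilla-free certification}\label{app:ancilla}

\begin{proof}[Proof of Lemma~\ref{lem:rabi}]
The argument is a continuous-time form of iterative amplitude estimation~\cite{GGZW}. Let $P=\ket\psi\bra\psi$ and $G=2P-I$. The vector $(I-P)\Delta\psi$ has norm $\sigma$, so we can write it as $\sigma\phi$ with $\phi$ a unit vector orthogonal to $\psi$. Then
\[
\tfrac12(\Delta-G\Delta G)=(I-P)\Delta P+P\Delta(I-P)=\sigma\bigl(\ket\phi\bra\psi+\ket\psi\bra\phi\bigr).
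\]
By Section~\ref{sec:trotter}, we can evolve under this Hamiltonian for time $t$ at cost $t$, to any accuracy and on the same qubits. Starting from $\psi$, a measurement of $P$ succeeds with probability $(1+\cos2\sigma t)/2$.

Given an interval $[a,a+\ell]$, choose $2t=\pi/(2\ell)$ if $a<\ell$, and $2t=\pi\lfloor a/\ell\rfloor/a$ otherwise. In both cases $2t\ell\in[\pi/2,\pi]$, and $[2ta,2t(a+\ell)]$ lies between two consecutive multiples of $\pi$. So $\cos2\sigma t$ is monotone in $\sigma$ on the interval, and it changes by at least $1-\cos(\pi/6)$ across the middle third. A constant number of runs separates the outer thirds in time $O(1/\ell)$. Apply Lemma~\ref{lem:search} with $\beta=1$ and $\ell_0=\max\{2\Lambda,\theta_2\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clifford}]
Let $G$ be the random Clifford unitary. Then $\rho=d^{-1}\sum_PGPG^\dagger$, where $P$ runs over the $2^{n-k}$ strings of $I$ and $Z$ on the unpaired qubits. Thus
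\[
\tr(\rho X)=\tr X/d+\sum_{P\ne I}\tr(GPG^\dagger X)/d.
\]
For $P\ne I$, the operator $GPG^\dagger$ is a uniformly random non-identity Pauli string with a uniform sign. Each summand therefore has mean $0$ and second moment $(\|X\|_2^2-(\tr X/d)^2)/(d^2-1)$. The summands for $P\ne P'$ are uncorrelated: multiplying $G$ on the right by a Pauli string that commutes with $P$ and anticommutes with $P'$ negates their product. This proves the first claim.

Let $F=\|\Delta\|_2$, which we may assume is positive. Apply the first claim to $\Delta^2$ and to $\Delta$. Using $\|\Delta^2\|_2\le\|\Delta\|F$, $\tr\Delta=0$ and $F\le\|\Delta\|$, we get
\[
\E|\sigma^2-F^2|\le\frac{\|\Delta\|F}{\sqrt{2^kd}}+\frac{F^2}{2^kd}\le\frac{2\|\Delta\|F}{\sqrt{2^kd}}.
\]
Finally, $|\sigma-F|\le|\sigma^2-F^2|/F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ancilla}]
Let $F=\|\Delta\|_2$. If $k=n$ then $\sigma=F$, and Lemma~\ref{lem:rabi} applies directly. Otherwise we use $\|\Delta\|\le\min\{2\Lambda,\sqrt m\,F,\sqrt d\,F\}$. For large $C$, Lemma~\ref{lem:clifford} gives
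\begin{equation}\label{eq:close}
\E|\sigma-F|\le\max\{\gamma,\eta F\}/100.
\end{equation}
By Markov's inequality, $|\sigma-F|\le\max\{\gamma,\eta F\}/3$ with probability at least $0.97$. In that event, $F\le\eps_1$ implies $\sigma\le\eps_1+\gamma/3$, and $F\ge\eps_2$ implies $\sigma\ge(1-\eta/3)F\ge\eps_2-\gamma/3$. Lemma~\ref{lem:rabi} separates these cases in time $O(1/\gamma)$. A majority vote over $O(\log(1/\delta))$ independent states reduces the error to $\delta$.

Now suppose that $1/\eta=O(1)$ and $k=0$. Lemma~\ref{lem:clifford} gives $\E\sigma^2=F^2d/(d+1)$ and
\[
\E\sigma^4\le\E\bigl[\tr(\rho\Delta^2)^2\bigr]\le F^4+\|\Delta\|^2F^2/d\le2F^4.
\]
Draw $M=\lceil(300/\eta)^2\rceil$ independent states, and put $\bar\sigma^2=(1+1/d)M^{-1}\sum_j\sigma_j^2$. Then $\E|\bar\sigma^2-F^2|\le3F^2/\sqrt M$, so $\bar\sigma$ satisfies \eqref{eq:close}. It therefore suffices to separate $\bar\sigma\le\eps_1+\gamma/3$ from $\bar\sigma\ge\eps_2-\gamma/3$.

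For each $j$, apply Lemma~\ref{lem:rabi} to all pairs of consecutive points of a grid of spacing $\gamma/20$ covering $[0,2\sqrt M\eps]$. There are $O(1)$ tests in total, so in time $O(1/\gamma)$ they are all correct with probability $0.99$. For each $j$ they either show that $\sigma_j>\sqrt M\eps$ or determine $\sigma_j$ to within $\gamma/10$. If the former happens for some $j$, then $\bar\sigma>\eps$ and we reject. Otherwise we know $\bar\sigma$ to within $\sqrt{3/2}\,\gamma/10<\gamma/6$, which is enough. A majority vote again reduces the error.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:adv}]
Let $T$ be the evolution time. Round every duration toward zero to a multiple of $\tau$. The number of queries is bounded, so this changes the output probabilities by $o(1)$ as $\tau\to0$. Defer the measurements, and pad short branches with idle steps. The algorithm now consists of at most $T/\tau$ applications of $\exp(-\ii\tau H_x\otimes\diag(-1,0,1))$, separated by fixed unitaries and followed by a projection $\Pi$ onto rejection.

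Let $\mathcal A$ be the unitary that runs this circuit controlled on $\ket x\in\CC^{\mathcal X}$. The operator $\Gamma$ commutes with $\Pi$ and with the fixed unitaries. Each query step is a direct sum of operators $I$ and $e^{\pm\ii\tau X_i}$, so its commutator with $\Gamma$ has norm at most $\tau\nu$. Hence $\|[\Gamma,\mathcal A]\|\le T\nu$, and
\[
\|\Pi\mathcal A(\beta\otimes\ket0)\|\le\|\Gamma\,\Pi\mathcal A(\alpha\otimes\ket0)\|+T\nu\le\|\Pi\mathcal A(\alpha\otimes\ket0)\|+T\nu.
\]
The squares of the outer two norms are the two rejection probabilities. Letting $\tau\to0$ gives $T\nu\ge\sqrt{0.65}-\sqrt{0.35}>1/5$.

If $x_i\in\{0,L\}$, then $e^{\ii tX_i}=I+(e^{\ii tL}-1)X_i/L$ for every $t$. A whole query, with its duration controlled by the workspace, then has commutator at most $2\nu/L$ with $\Gamma$. The same argument without rounding gives the query bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rotation}]
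Use a basis $\ket{j,\pm}$ with $1\le j\le J$. Put $a_j=J^22^j$ and $X\ket{j,\pm}=\pm a_j\ket{j,\pm}$. Let $K$ be the real antisymmetric matrix whose only nonzero entries are
\[
\bra{j,+}K\ket{k,-}=-\bra{k,-}K\ket{j,+}=\frac1{(j-k)(a_j+a_k)}\qquad(j\ne k).
\]
Let $V=e^K$, and let $\psi$ be the uniform unit vector.

The symmetric matrix $[X,K]$ has zero diagonal blocks, and its off-diagonal block is $(1/(j-k))_{j\ne k}$. This is a Toeplitz matrix whose symbol $\sum_{j\ne0}e^{\ii j\theta}/j=\ii(\pi-\theta)$, $0<\theta<2\pi$, is bounded by $\pi$. So $\|[V,X]\|\le\|[K,X]\|\le\pi$.

The symmetric matrix $E=[|X|,K]$ has the same block form. For $j\ne k$ its entries are
\[
\bra{j,+}E\ket{k,-}=\frac{a_j-a_k}{(j-k)(a_j+a_k)}\in\Bigl[\frac1{3|j-k|},1\Bigr].
\]
For each $j$ we have $\sum_{k\ne j}1/|j-k|\ge\ln j+\ln(J-j+1)\ge\ln J$. Hence $\ip\psi{E\psi}\ge\frac13\ln J$.

Let $h(t)=\ip{e^{tK}\psi}{|X|e^{tK}\psi}$. Then $h'(0)=\ip\psi{E\psi}$ and $|h''|\le2\|E\|\|K\|$. Absolute row sums give $\|E\|\le J$ and $\|K\|\le1/(4J)$, so $|h''|\le1/2$. By Taylor's theorem, $h(1)-h(0)\ge\frac13\ln J-\frac14$.
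\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take $H_0=0$. Every instance below has $\|H_x\|_p\le2\eps$, so its Pauli coefficients are at most $2\eps$.

\emph{A counting family.} Let $D=d/2$ and $1\le k\le r\le D$. Identify a subset of $\{1,\dots,D\}$ with the vector that equals $b+L$ on the subset and $b$ elsewhere. Let $\mathcal X$ consist of the subsets of size $r-k$ or $r$. Let $M_{yx}=1$ if $x\subset y$ with $|x|=r-k$ and $|y|=r$, and $M_{yx}=0$ otherwise.

The nonzero row sums of $M$ equal $\binom rk$, and the nonzero column sums equal $\binom{D-r+k}k$. Let $\Gamma$ be $M$ divided by the geometric mean of these two numbers. The norm of a matrix is at most the geometric mean of its largest absolute row and column sums, so $\|\Gamma\|\le1$. Also, $\Gamma$ maps the uniform unit vector on sets of size $r-k$ to the one on sets of size $r$.

The entry $[\Gamma,X_i]_{yx}$ equals $-L\Gamma_{yx}$ if $i\in y\setminus x$, and $0$ otherwise. This condition keeps at most a fraction $k/r$ of the nonzero entries of each row, and at most a fraction $k/(D-r+k)$ of each column. Therefore
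\begin{equation}\label{eq:count}
\nu\le\frac{Lk}{\sqrt{r(D-r+k)}}.
\end{equation}

\emph{The bound $\Omega(1/\gamma)$, and $p=\infty$.} Take $b=\eps_1$ and $L=\gamma$. With $r=k=D$, the two instances have norms $\eps_1$ and $\eps_2$ for every $p$. Lemma~\ref{lem:adv} and \eqref{eq:count} give time $\Omega(1/\gamma)$. This proves the time bound whenever $\kappa_p=O(1)$. With $r=k=1$, the operator norms are $\eps_1$ and $\eps_2$, and we get $\Omega(\sqrt d/\gamma)$ for $p=\infty$.

\emph{The case $2\le p<\infty$.} We may assume that $Q\ge4$. This holds automatically under the hypothesis of the query bound, where $Q=(\Lambda/\eps)^p$. Take
\[
b=0,\qquad r=\lceil D/Q\rceil,\qquad L=\eps(D/r)^{1/p},\qquad k=\bigl\lceil r(1-(1-\eta)^p)\bigr\rceil.
\]
Then $L\le\eps Q^{1/p}\le\Lambda$. Sets of size $r$ give $\|H_x\|_p=\eps_2$, and sets of size $r-k$ give $\|H_x\|_p\le(1-\eta)\eps=\eps_1$.

Since $Q\le d\eta$, we have $D/Q\ge1/(2\eta)\ge1/2$. It follows that $r\le2D/Q\le D/2$ and $k\le p\eta r+1\le(p+2)\eta r$. By \eqref{eq:count}, $\nu=O(L\eta\sqrt{r/D})$. Lemma~\ref{lem:adv} now gives time
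\[
\Omega\bigl((D/r)^{1/2-1/p}/\gamma\bigr)=\Omega\bigl(Q^{1/2-1/p}/\gamma\bigr)
\]
and $\Omega(\sqrt Q/\eta)$ queries. When $Q=(\Lambda/\eps)^p$, we have $\sqrt Q/\eta=\Lambda\kappa_p/\gamma$.

\emph{The case $p=1$.} We may assume that $N$ exceeds a large constant. Apply Lemma~\ref{lem:rotation} with $J=\lfloor(\log N)/4\rfloor$, and put $\mu=\ip{V\psi}{|X|V\psi}-\ip{\psi}{|X|\psi}$. For large $N$,
\[
\|X\|\le N^{1/3},\qquad \mu\ge1,\qquad \mu=\Omega(\log\log N).
\]
Define
\[
\zeta=4\gamma/\mu,\qquad m_0=\zeta\ip\psi{|X|\psi},\qquad c=2\eps_1-m_0-\gamma.
\]
We have $m_0\le\zeta\|X\|\le4\gamma N^{1/3}$ and $\eps_1\ge(N-1)\gamma$. So for large $N$, both $c$ and $\zeta\|X\|$ lie in $[0,2\eps]$.

Let $\mathcal X$ consist of the vectors whose first $d/4$ entries are eigenvalues of $\zeta X$ and whose other $d/4$ entries equal $c$. Then $\|H_x\|\le2\eps\le\Lambda$, and $\CC^{\mathcal X}=(\CC^{2J})^{\otimes d/4}$. Take $\alpha=\psi^{\otimes d/4}$ and $\Gamma=V^{\otimes d/4}$. Then $\nu\le\pi\zeta$.

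Let $\bar x$ be the average of $|x_i|$ over the first $d/4$ entries, so that $\|H_x\|_1=(\bar x+c)/2$. These entries are independent under both distributions. The mean of $\bar x$ is $m_0$ under $\alpha$ and $m_0+4\gamma$ under $\beta=\Gamma\alpha$. By Chebyshev's inequality, $\bar x$ is farther than $\gamma$ from its mean with probability at most $64N^{2/3}/d\le64N^{-1/3}\le0.01$. Outside this event,
\[
\|H_x\|_1\le\frac{m_0+\gamma+c}2=\eps_1\ \text{ under }\alpha,\qquad
\|H_x\|_1\ge\frac{m_0+3\gamma+c}2=\eps_2\ \text{ under }\beta.
\]
A correct algorithm thus meets the hypothesis of Lemma~\ref{lem:adv}. Its evolution time is at least $1/(5\pi\zeta)=\mu/(20\pi\gamma)=\Omega(\gamma^{-1}\log\log N)$.
\end{proof}

\end{document}
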